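# DOSE-LADDER DESIGNS FOR RATE-OPTIMAL PREDICTION OF PERSONAL TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

Subgroup-effects models predict a patient's own treatment effect from a single outcome by assuming that the effect is independent of a normal error. This paper shows that the design of the trial can replace that assumption when the dose can be varied continuously. Each patient has an unknown analytic dose–response curve with bounded derivative. The personal effect is its slope at a working dose and need not be independent of the outcome there. We assume density bounds, and Hölder smoothness $s$ for the best predictor of the effect from that outcome and $d$ covariates. A parallel-group trial with $n$ patients and $O(\log n)$ arms then estimates this predictor with squared error of order $n^{-2s/(2s+d+1)}$. This is the minimax rate even when every patient's entire curve is observed. With the best $m$ arms the exponent falls short by order $1/m$, so order $\log n$ arms are also necessary. For linear curves with a smooth joint law, the required number drops to order $\log\log n$. Dosing on only one side of the working dose costs a factor of order $\log^2 n$ in sample size, and not knowing $s$ at the design stage costs a factor of order $\log n$.

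*Key words and phrases.* Dose-ranging trial, minimax rate, optimal design, precision medicine, random coefficients, Turán's inequality.

**1. Introduction.** Suppose that a clinical study records a dose $x_i$, an outcome $y_i$ and baseline covariates $z_i$ for each of $n$ patients. Zhou, Sun, Fu and Song (2022) analyze such data with the model

$$y_i=x_i\beta_i+z_i^T\alpha+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which $\beta_i$ is the personal treatment effect. Their aim is to find out who benefits. In their subgroup-effects model, which builds on Ma and Huang (2017), $\beta_i$ follows a finite normal mixture and is independent of the normal error $\varepsilon_i$. Bayes' rule then turns a patient's outcome into a prediction of that patient's effect.

The independence assumption excludes a plausible clinical situation: the patients who would do worst without treatment gain most from it, for reasons that were not recorded. A two-arm trial cannot do without some such assumption. For example, let the untreated outcome $\varepsilon$ be uniform on $[-1,1]$. The populations $\beta=0$ and $\beta=-2\varepsilon$ produce the same data at $x=0$ and $x=1$. Nobody responds in the first, while in the second half of the patients benefit and half are harmed. Heckman, Smith and Clements (1997) and Tosh, Zhang and Tansey (2025) study this lack of identification. The usual remedy is to observe each patient under several treatments (Senn (2016)), which is impossible when the outcome occurs only once.

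We ask how much is lost by observing each patient once, if the investigator may choose the doses. The target is the best predictor of the personal effect from the covariates and the outcome at a working dose. The benchmark is an ideal study that reveals every patient's entire dose–response curve.

The closest earlier result concerns identification. Hoderlein and Mammen (2007) showed that, for a continuous exogenous regressor, the conditional mean of the personal slope given the outcome is the derivative of a conditional quantile. Hoderlein and Mammen (2009) estimate it by local smoothing, and Gaillac (2024) estimates such predictors in linear random coefficient models. A related literature recovers the joint density of the coefficients by tomography (Beran, Feuerverger and Hall (1996), Hoderlein, Klemelä and Mammen (2010)). That problem is severely ill-posed when the regressor is bounded (Gaillac and Gautier (2022)). These papers take the regressor distribution as given. Work on trial design for personalized treatment, such as Azriel, Rinott and Posch (2021) and Tipton and Mamakos (2023), concerns prediction from baseline covariates alone. To our knowledge, the best rate over designs has not been determined for the present target.

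We assume analytic curves with bounded derivative, density bounds and a Hölder-smooth target, and make three contributions.

(i) A parallel-group design, called a *dose ladder*, attains the minimax rate of the ideal study. It needs no normality, no subgroup structure, no linearity and no independence between effect and error. Drawing the dose from a fixed bounded density is polynomially slower, whatever the estimator.

(ii) Matching upper and lower bounds give the order of the number of arms required, the cost of one-sided dosing and the cost of not knowing the smoothness when the trial is planned.

(iii) Ladders also support least squares over finite classes of predictors, with no Hölder condition and with covariates of any dimension. For linear curves with separated subgroups, they recover subgroup effects and membership probabilities that depend smoothly on the outcome.

Several ingredients are borrowed. High-order differences with weight-proportional allocation go back to Fabian (1967) and Studden (1968). Splitting a sample across scales is the idea of multilevel Monte Carlo (Giles (2008)). The lower bounds use perturbations that are nearly invisible in given projections, as in tomography (Logan (1975)), and we construct them from Turán's inequality.

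Section 2 formulates the problem. Section 3 describes the designs and estimators, and Section 4 states the guarantees. Section 5 discusses limitations. All proofs are in the Appendix.

**2. Formulation.**

2.1. *Personal dose–response curves.* Measure the dose from the working dose, so that the latter is $x=0$ and doses lie in $[-1,1]$. Patient $i$ has covariates $z_i$ and a curve $Y_i(\cdot)$ of potential outcomes. The pairs $(Y_i(\cdot),z_i)$ are i.i.d. from a population $P$. Write

$$U=Y(0),\qquad \beta=Y'(0),\qquad \tau(u,z)=\mathbb E(\beta\mid U=u,z).$$

Thus $\tau$ is the least squares predictor of the personal effect for a patient whose outcome at the working dose is $u$. Its sign says whether a slightly higher dose would raise the outcome of such patients on average.

Model (1.1) is the case of *linear curves*, $Y(x)=U+x\beta$. An additive measurement error whose law does not depend on the dose can be absorbed into the curve, because only one point of each curve is observed.

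2.2. *Designs and risk.* A design is a probability measure $\xi$ on $[-1,1]$, which may depend on $n$. Doses $x_i$ are drawn i.i.d. from $\xi$, independently of the patients. The data are $(x_i,y_i,z_i)$ with $y_i=Y_i(x_i)$. A design has $m$ arms if it is supported on $m$ points.

For covariates in $[0,1]^d$, $d\ge0$, put $Q=[-1,1]\times[0,1]^d$. Given a class $\mathcal P$ of populations, define

$$R_n(\xi)=\inf_{\hat\tau}\sup_{P\in\mathcal P}\mathbb E\int_Q(\hat\tau-\tau)^2,\qquad R_{n,m}=\inf\{R_n(\xi):\xi\text{ has at most }m\text{ arms}\}.$$

Under the conditions of Section 4, this loss is comparable to the excess mean squared error in predicting $\beta$ for a new patient with $(U,z)\in Q$.

**3. Implementation.** If $G'=g$, then $\beta g(U)$ is the derivative of $G(Y(x))$ at $x=0$. Differences between nearby arms therefore estimate $\mathbb E\{\beta g(U)\}$. Narrow features of $g$ require small dose steps, but small steps amplify the noise in its broad features. A ladder splits $g$ into frequency bands and gives each band its own doses.

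3.1. *Dose ladders.* Fix an integer $k\ge1$. We use $k=1$ everywhere except in Corollary 1. By the inequalities of V. and A. Markov (Rivlin (1990)), a polynomial $p$ of degree at most $D$ satisfies

$$|p^{(k)}(0)|\le D^k\max_{[-1,1]}|p|,\qquad |p'(0)|\le 2D^2\max_{[0,1]}|p|.$$

Let $N\ge1$ be an integer and let $w>0$. The Hahn–Banach and Carathéodory theorems give a signed measure $\nu$ on at most $N+k+1$ points of $[-w,w]$ such that

$$\int p\,d\nu=p^{(k)}(0)\quad\text{if }\deg p<N+k,\qquad \|\nu\|\le\{(N+k)/w\}^k.\tag{3.1}$$

Here $\|\nu\|$ is the total variation. We call $\nu$ an $(N,w)$ stencil. For $k=1$ there is also a *one-sided* stencil on $[0,w]$, with $\|\nu\|\le 2N^2/w$.

A ladder is specified by frequencies $T_0>\dots>T_J\ge1$, numbers $a_l>0$ and positive probabilities $p_l$ summing to one. With $B$ the bound in condition (C1) below, set

$$N_l=\Big\lceil\frac{4\log n}{a_l}\Big\rceil,\qquad r_l=\min\Big\{\frac12,\frac{N_l}{2BT_l}\Big\},\qquad w_l=r_le^{-1-a_l}.$$

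Let $\nu_l$ be an $(N_l,w_l)$ stencil. The design is

$$\xi=\frac12\delta_0+\frac12\sum_{l=0}^Jp_l\frac{|\nu_l|}{\|\nu_l\|}.\tag{3.2}$$

3.2. *Pseudo-outcomes and the estimator.* Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $g(u,z)$ be integrable in $u$, and a Schwartz function of $u$ if $k\ge2$. Write $\hat g$ for its Fourier transform in $u$, and define

$$\hat g_l=\{\chi(t/T_l)-\chi(t/T_{l+1})\}\hat g\quad(l<J),\qquad \hat g_J=\chi(t/T_J)\hat g.$$

The sum $\bar g=\sum_lg_l$ has transform $\chi(t/T_0)\hat g$. Let $G_l$ be the $k$-fold integral of $g_l$ in $u$, starting from $-\infty$. The *pseudo-outcome*

$$S_g(x,y,z)=\sum_{l=0}^J\frac{\nu_l\{x\}}{\xi\{x\}}\,G_l(y,z)$$

is an observable substitute for $\beta^kg(U,z)$.

We use it in a local polynomial regression at $(u_0,z_0)\in Q$ with bandwidth $1/M$, where $1\le M\le T_0$. Fix a nonnegative Schwartz function $\phi$ with $\phi(0)=1$ and Fourier transform supported in $[-1,1]$. Put

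$$\Phi(u,z)=M^{d+1}\phi(M(u-u_0))\,I(|z-z_0|_\infty\le1/M).$$

Let $\mathbf e(u,z)$ be the vector of monomials of degree less than $s$ in $M(u-u_0,z-z_0)$, with the constant first. Compute

$$\hat\Gamma=\frac1n\sum_{i=1}^n\frac{I(x_i=0)}{\xi\{0\}}(\Phi\,\mathbf e\mathbf e^T)(y_i,z_i),\qquad \hat{\mathbf D}=\frac1n\sum_{i=1}^nS_{\Phi\mathbf e}(x_i,y_i,z_i).\tag{3.3}$$

The estimate $\hat\tau(u_0,z_0)$ is the first coordinate of $\hat\Gamma^{-1}\hat{\mathbf D}$, truncated to $[-B^k,B^k]$. It is zero if $\hat\Gamma$ is singular.

3.3. *Selection of the ladder.* The *tailored ladder* depends on $M\in[1,n]$ and on a number $v\in[1,\log n]$ that controls the number of arms. With $\kappa=1/(8k)$, it is given by

$$v_l=(1+\kappa)^lv,\qquad T_l=\max\{1,Me^{v-v_l}\},\qquad a_l=\kappa v_l,\qquad p_l\propto e^{-v_l/4},$$

where $J$ is the first index with $T_J=1$.

The *universal ladder* depends only on $n$ and $B$. Let $J$ be the least integer with $2^J\log n\ge n^2$. Take $T_l=2^{J-l}\log n$, $a_l=1$, $p_J=1/2$ and $p_l=1/(2J)$ for $l<J$. This ladder has $O(\log^2n)$ arms.

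**4. Theoretical guarantees.** Fix $s>0$ and $B\ge16$, and let $n\ge3$. A Hölder norm of order $s$ bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the highest ones. We use the following conditions.

(C1) Each curve extends analytically to the complex disc $|x|<1$, and $|Y'(x)|\le B$ there.

(C2) For every dose $x$, the conditional density of $Y(x)$ given $z$ is at most $B$. That of $U$ is at least $1/B$ on $[-2,2]$.

(C3) The covariate $z$ has a density on $[0,1]^d$ with values in $[1/B,B]$. The Hölder norm of order $s$ of $\tau$ on $[-2,2]\times[0,1]^d$ is at most $B$.

Condition (C1) covers model (1.1) with bounded effects. After a change of dose units it also covers Emax and logistic curves whose patient-specific parameters lie in compact sets. The upper bound in (C2) holds if the outcome includes an independent measurement error with density at most $B$. No smoothness is required of the outcome density, or of the conditional law of $\beta$ beyond its mean.

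Unless stated otherwise, $\mathcal P$ consists of all populations satisfying (C1)–(C3). Positive constants $c,C$ depend only on $s,d,B$ and may change from line to line. Put

$$\gamma=\frac{2s}{2s+d+1}.$$

THEOREM 1. *Under (C1)–(C3), for all $n\ge3$ and $m\ge1$,*

$$c\,n^{-2s/\{2s+d+1+2s/(2m+1)\}}\;\le\;R_{n,m}\;\le\;C\,n^{-\gamma+C/m}.$$

*Consequently $R_{n,m_n}=O(n^{-\gamma})$ if and only if $\liminf m_n/\log n>0$. The minimax risk when all $n$ curves are observed in full is also of order $n^{-\gamma}$.*

A well-designed trial with one outcome per patient thus loses only a constant factor against the ideal study. All our lower bounds use linear curves only. The next theorem treats three practical restrictions on the design.

THEOREM 2. *Assume (C1)–(C3).*

*(a) The infimum of $R_n(\xi)$ over designs on $[0,1]$ is of order $(n/\log^2n)^{-\gamma}$. This order is attained with $O(\log n)$ arms. The same holds for designs on $[-1,0]$.*

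*(b) The universal ladder has $R_n(\xi)\le C(n/\log n)^{-\gamma}$ for every $s$. Conversely, let $0<s_1<s_2$. For all large $n$ and every design $\xi$, there is an $s\in[s_1,s_2]$ for which $R_n(\xi)\ge c(n/\log n)^{-\gamma}$. Here $c$ depends only on $s_1,s_2,d$.*

*(c) If $\xi$ has a density bounded by $B$, apart from a possible atom at zero, then $R_n(\xi)\ge c\,n^{-2s/(2s+d+2)}$. If the doses lie in a finite set that does not change with $n$, then $R_n(\xi)$ stays bounded away from zero.*

Part (a) covers the two ends of the dose range. When the working dose is placebo, $\tau$ is the mean effect given the untreated outcome. When it is the full dose, $\tau$ is the predictor that a subgroup-effects model supplies for a treated patient. In part (b) the estimator may use $s$; only the design may not.

For illustration, take $s=2$ and no covariates. The ideal study and the tailored ladder both have risk of order $n^{-4/5}$. A uniformly randomized dose gives at best $n^{-2/3}$. Three arms give at best $n^{-28/39}$, even if their doses are chosen afresh for each $n$.

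Far fewer arms suffice when the whole population is smooth in the following sense.

(C4) The curves are linear. Given $z$, the law of $(U,\beta)$ is $f(u,b\mid z)\,du\,\rho_z(db)$ for a probability measure $\rho_z$. For all $b$ and $z$, the Hölder norm of order $s$ of $f(\cdot,b\mid z)$ on $\mathbb R$ is at most $B$.

THEOREM 3. *Let $\mathcal P$ be defined by (C1)–(C4), with $B$ sufficiently large in terms of $s$. For all $n\ge3$ and $m\ge1$,*

$$c\,n^{-\gamma+c8^{-m}}\le R_{n,m}\le C\,n^{-\gamma+Ce^{-cm}}.$$

*Hence the number of arms needed for the rate $n^{-\gamma}$ has order $\log\log n$.*

The next result drops (C3), so the covariates may lie in any measurable space. Write $\|g\|_P^2=\mathbb E\{g(U,z)^2I(|U|\le1)\}$.

THEOREM 4. *Assume (C1) and (C2), and use the universal ladder. Let $\mathcal G$ be a finite class of functions $g(u,z)$ that are bounded by $B$, vanish for $|u|>1$ and have total variation in $u$ at most $n$. Let $\tilde g$ minimize over $\mathcal G$ the sample mean of*

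$$\ell_g=I(x=0)\,g(y,z)^2/\xi\{0\}-2S_g(x,y,z).$$

*For $0<\delta<1$, put $\epsilon^2=n^{-1}\log^2n\,\log(4|\mathcal G|/\delta)$. With probability at least $1-\delta$,*

$$\|\tilde g-\tau\|_P^2\le2\min_{g\in\mathcal G}\|g-\tau\|_P^2+C\epsilon^2,$$

$$\max_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^nS_g(x_i,y_i,z_i)-\mathbb E\{\beta g(U,z)\}\Big|\le C\epsilon .$$

*The constant depends only on $B$.*

For indicator functions $g$, the second inequality gives simultaneous confidence bounds for the total effects in subgroups defined by the outcome itself. For rules $g$ that raise or lower the dose according to the outcome, it bounds the regret of the empirically best rule by $2C\epsilon$, measured in first-order gain per unit of dose.

Finally, we return to latent subgroups.

COROLLARY 1. *Assume (C1)–(C3), linear curves and $\mathbb E(|U|^{4K}\mid z)\le B$ for a known $K$. Suppose that, given $(U,z)\in[-2,2]\times[0,1]^d$, the effect $\beta$ takes values $\mu_1<\dots<\mu_K$ with probabilities $\pi_1,\dots,\pi_K$. Suppose that these functions of $(u,z)$ have Hölder norms of order $s$ at most $B$, with $\pi_j\ge1/B$ and $\mu_{j+1}-\mu_j\ge1/B$. Then a design with $O(\log n)$ arms estimates every $\mu_j$ and $\pi_j$ with mean integrated squared error $O(n^{-\gamma})$ on $Q$. The constants also depend on $K$.*

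**5. Discussion.** For a treatment with an adjustable dose, randomization can supply the information that subgroup-effects models obtain from distributional assumptions. Under (C1)–(C3), it does so at the same minimax rate as observing every patient at every dose.

The results have limits. They do not apply to treatments that are inherently binary. They require bounded effects, which excludes untruncated normal random effects. For nonlinear curves the target is the slope at the working dose, not a contrast between distant doses. Outside Corollary 1 we estimate conditional means, and make no claim about the probability that a patient benefits. Ladders also use closely spaced doses, which must be delivered accurately. We have not optimized constants or studied performance at realistic sample sizes, and these are the natural next steps.

## APPENDIX: PROOFS

Norms $\|g\|_1$, $\|g\|_2$ and $\|g\|_\infty$ are taken in $u$ for fixed $z$. Constants may depend on $k$. We assume throughout that either $k=1$, or the curves are linear and $\mathbb E(|U|^{2k}\mid z)\le C$.

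**A.1. Two estimation lemmas.**

LEMMA 1. *Assume (C1). Every ladder satisfies*

$$\mathbb ES_g^2\le2\sum_l\frac{\|\nu_l\|^2}{p_l}\sup_x\mathbb E\,G_l(Y(x),z)^2,\qquad |S_g|\le2\max_l\frac{\|\nu_l\|\,\|G_l\|_\infty}{p_l}.\tag{A.1}$$

*If $T_0\le2n^2$, $J\le C\log n$ and $a_l\ge1/(8k)$, then for every patient*

$$\Big|\int S_g(x,Y(x),z)\,\xi(dx)-\beta^k\bar g(U,z)\Big|\le C\|g\|_1/n.\tag{A.2}$$

*Both statements also hold for one-sided stencils.*

PROOF. The numbers $\lambda_l(x)=p_l|\nu_l\{x\}|/(2\|\nu_l\|\xi\{x\})$ sum over $l$ to at most one, and $\int\lambda_l\,d\xi=p_l/2$. Also $S_g=\sum_l\pm\lambda_l\cdot2\|\nu_l\|G_l/p_l$. This gives the second bound in (A.1), and Jensen's inequality gives the first.

For (A.2), note that $g_l$ is entire, with $|g_l(\zeta,z)|\le T_l\|g\|_1e^{2T_l|\operatorname{Im}\zeta|}$ by Fourier inversion. Put $F(x)=G_l(Y(x),z)$. Since $k=1$ or $Y$ is linear,

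$$F^{(k)}(x)=Y'(x)^kg_l(Y(x),z).$$

On the disc $|x|\le r_l$ we have $|\operatorname{Im}Y(x)|\le Br_l$. Hence $|F^{(k)}|\le L:=B^kT_l\|g\|_1e^{N_l}$ there.

By Cauchy's estimate, the Taylor coefficient of $F$ of order $j\ge k$ is at most $Lr_l^{k-j}$ in modulus. On $[-w_l,w_l]$, the terms of order at least $N_l+k$ therefore sum to at most $2Lw_l^ke^{-(1+a_l)N_l}$. The stencil is exact on the other terms, and $\|\nu_l\|w_l^k\le CN_l^{2k}$. Thus

$$\Big|\int F\,d\nu_l-\beta^kg_l(U,z)\Big|\le CN_l^{2k}T_le^{-a_lN_l}\|g\|_1\le C(\log n)^{2k}n^{-2}\|g\|_1 .$$

Summing over $l$ proves (A.2). ∎

LEMMA 2. *Assume (C1)–(C3), with $\tau$ replaced by $\tau_k=\mathbb E(\beta^k\mid U,z)$. Let $1\le V\le n$ and $M=(n/V)^{1/(2s+d+1)}$. Suppose that each coordinate $g$ of $\Phi\mathbf e$ satisfies*

$$|\mathbb ES_g-\mathbb E\{\beta^kg(U,z)\}|\le CM^{-s},\qquad \mathbb ES_g^2\le CVM^{d+1},\tag{A.3}$$

*uniformly in $(u_0,z_0)\in Q$. Then $\mathbb E(\hat\tau-\tau_k)^2\le C(n/V)^{-\gamma}$ at every point of $Q$.*

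PROOF. Put $\Gamma=\mathbb E(\Phi\mathbf e\mathbf e^T)$ and $\mathbf D=\mathbb E(\tau_k\Phi\mathbf e)$, with all functions evaluated at $(U,z)$. The density of $(U,z)$ is bounded below on a cube of side $1/(2M)$ with a corner at $(u_0,z_0)$. The entire function $\phi$ is positive almost everywhere on $\mathbb R$. So the least eigenvalue of $\Gamma$ is at least some $c_0>0$.

Let $\theta^T\mathbf e$ be the Taylor polynomial of $\tau_k$ at $(u_0,z_0)$. Then $|\theta|\le C$ and

$$|\tau_k-\theta^T\mathbf e|\le C|(u-u_0,z-z_0)|^s .$$

This holds for $|u|\le2$ by smoothness. It holds for $|u|>2$ because $\tau_k$ is bounded and $|u-u_0|\ge1$. The rapid decay of $\phi$ now gives $|\mathbf D-\Gamma\theta|\le CM^{-s}$.

If $\|\hat\Gamma-\Gamma\|\le c_0/2$, it follows that

$$|\hat\tau-\tau_k|\le C|\hat{\mathbf D}-\hat\Gamma\theta|\le C\big(|\hat{\mathbf D}-\mathbf D|+\|\hat\Gamma-\Gamma\|+M^{-s}\big).$$

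Otherwise the final bound holds because of the truncation. Since $\mathbb E\|\hat\Gamma-\Gamma\|^2\le CM^{d+1}/n$, the mean squared error is at most $C(M^{-2s}+VM^{d+1}/n)$. ∎

Each coordinate of $\Phi\mathbf e$ has the form

$$g(u,z)=M\phi_1(M(u-u_0))\,\omega(z),\qquad \mathbb E|\omega|\le C,\quad \mathbb E\omega^2\le CM^d,\tag{A.4}$$

where $\phi_1$ is $\phi$ times a monomial. Its transform is supported in $[-M,M]$, so $\bar g=g$. Also $|\hat g|\le\|g\|_1\le C|\omega|$. Thus (A.2) implies the first condition in (A.3).

**A.2. Upper bounds.**

*The tailored ladder.* The definition of $J$ gives

$$v_J\le\tfrac98(v+\log M)\le3\log n.\tag{A.5}$$

Hence Lemma 1 applies, and $N_l+k+1\le C(\log n)/v_l$ for all $l$. Summing the geometric series shows that the ladder has at most $C_1(\log n)/v$ arms, for a constant $C_1$.

We claim that, if $Me^v\ge n^c$, every $g$ of the form (A.4) satisfies

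$$\mathbb ES_g^2\le Ce^vM^{d+1}.\tag{A.6}$$

For $l<J$, the transform of $G_l$ is $\hat g_l/(it)^k$ and vanishes for $|t|\le T_{l+1}$. Plancherel's identity gives $\|G_l\|_2^2\le C\omega^2T_{l+1}^{1-2k}$. The functions $g_J/\omega$ form a bounded set of Schwartz functions, so $|G_J(y,z)|\le C|\omega|(1+|y|)^{k-1}$. With the convention $T_{J+1}=1$, condition (C2) and the moment assumption give

$$\sup_x\mathbb E\,G_l(Y(x),z)^2\le CM^dT_{l+1}^{1-2k},\qquad 0\le l\le J.$$

By (3.1), $\|\nu_l\|\le C\{e^{a_l}\max(T_l,N_l)\}^k$. Therefore

$$\|\nu_l\|^2T_{l+1}^{1-2k}\le Ce^{v_l/4}\big(T_l^{2k}T_{l+1}^{1-2k}+N_l^{2k}\big).$$

For $l<J$ we have $T_{l+1}\ge T_le^{-\kappa v_l}$, so the first term in parentheses is at most $T_le^{v_l/4}=Me^ve^{-3v_l/4}$. For $l=J$ it equals one and is dominated by the second term. By (A.5), the second term satisfies

$$N_l^{2k}\le C(Me^v)^{5/32}\le CMe^ve^{-3v_l/4}.$$

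Since $p_l\ge ce^{-v_l/4}$ and $\sum_le^{-v_l/4}\le C$, the claim follows from (A.1).

*Theorem 1.* If $m\ge C_1$, take $v=\max\{1,C_1(\log n)/m\}$, $V=e^v$ and $M$ as in Lemma 2. The ladder has at most $m$ arms, and $Me^v\ge n^{1/(2s+d+1)}$. By (A.6) and Lemma 2, its risk is at most $C(ne^{-v})^{-\gamma}\le Cn^{-\gamma+C_1/m}$. If $m<C_1$, the estimator zero satisfies the last bound. Fully observed curves can be used to simulate any trial, so the ideal study also has risk $O(n^{-\gamma})$.

*Theorem 2(a).* Use one-sided stencils and $v=1$. The bound on each $\|\nu_l\|$ increases by a factor of at most $CN_l\le C\log n$. So (A.3) holds with $V=\log^2n$.

*Theorem 2(b).* The universal ladder has $\|\nu_l\|\le CT_l$. For $l<J$,

$$\|G_l\|_2\le2\|g_l\|_2/T_l,\qquad \|G_l\|_\infty\le C\|g\|_\infty/T_l.$$

The second bound holds because $G_l$ is the convolution of $g$ with a kernel of $L^1$ norm $C/T_l$. Moreover $\sum_l\|g_l\|_2^2\le C\|g\|_2^2$ and $\|G_J\|_\infty\le\|g_J\|_1\le C\|g\|_1$. For any bounded integrable $g$, (A.1) and (C2) now give

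$$\mathbb ES_g^2\le C\log n\;\mathbb E\|g\|_2^2+C\log^2n\;\mathbb E\|g\|_1^2,\qquad |S_g|\le C(\|g\|_\infty+\|g\|_1)\log n.\tag{A.7}$$

For $g$ of the form (A.4), the first bound is $C(M^{d+1}\log n+M^d\log^2n)$. Lemma 2 applies with $V=\log n$.

*Theorem 3.* Use the tailored ladder with $V=e^v$ and $M$ as in Lemma 2, but replace every $N_l$ by the constant $N=\lceil9s\rceil+8$. The proof of (A.6) is unchanged. By (A.5), there are at most $C_2\{1+\log(v^{-1}\log n)\}$ arms, for a constant $C_2$. It remains to bound the bias for $g$ of the form (A.4).

Apply Taylor's theorem to $x\mapsto\mathbb E\,G_l(U+x\beta,z)$. The bias at level $l$ is at most

$$\|\nu_l\|w_l^{N+1}\sup_x\big|\mathbb E\{\beta^{N+1}g_l^{(N)}(U+x\beta,z)\}\big|.$$

Here $\|\nu_l\|w_l^{N+1}\le Ce^{-Nv_l/8}T_l^{-N}$ and $\|g_l^{(N)}\|_1\le CT_l^N|\omega|$.

For $l<J$, convolve $f(\cdot,b\mid z)$ with the kernel whose transform is $\chi(2t/T_{l+1})$. The result is orthogonal to all translates of $g_l^{(N)}$. It differs from $f$ by at most $CT_{l+1}^{-s}$, by (C4) and because all moments of positive order of the kernel vanish. The supremum above is thus at most $CT_l^NT_{l+1}^{-s}$. For $l=J$ the same bound follows from $f\le B$.

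Since $T_{l+1}\ge Me^{-9v_l/8}$, the total bias is at most $CM^{-s}\sum_le^{-v_l}\le CM^{-s}$. Lemma 2 gives risk at most $C(ne^{-v})^{-\gamma}$. For $m\ge C_2$, take $v=\max\{1,e^{1-m/C_2}\log n\}$. For smaller $m$, use the estimator zero. ∎

**A.3. Lower bounds.** Call $h$ *admissible* if it is entire of exponential type at most one, is real and bounded on $\mathbb R$, and has $h(0)=0$ and $h'(0)=1$. The next lemma converts any admissible function that is small at the rescaled doses into a lower bound.

LEMMA 3. *There is an absolute constant $T_*$ with the following property. Let $W$ be an integer, $T_*\le T\le W$ and $\Lambda\ge1$. Suppose that $h$ is admissible and*

$$\|h\|_\infty\le\Lambda W^s,\qquad n\int h(Tx)^2\,\xi(dx)\le\Lambda TW^{2s+d}.\tag{A.8}$$

*Then $R_n(\xi)\ge cW^{-2s}$, where $c$ depends only on $\Lambda$, $d$ and an upper bound for $s$. If $\|h\|_\infty\le\Lambda$, this also holds for the class in Theorem 3.*

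PROOF. *Step 1: a perturbation whose projections factorize.* Let $\psi$ be Meyer's wavelet (Meyer (1992)). It is a real Schwartz function with orthonormal integer translates, and $\hat\psi$ is supported in $\{2\le|t|\le9\}$.

Put $\tilde h=h\phi$ and $H(\lambda)=\int\tilde h(x)e^{-i\lambda x}dx$. By the Paley–Wiener theorem, $H$ is supported in $[-2,2]$. Its $j$th derivative is bounded by $C_j\|h\|_\infty$. Define

$$q(u,b)=\frac1{4\pi^2}\int(-it)\,|t|\,H(-tb)\,\hat\psi(t)\,e^{itu}\,dt .$$

This function is real and vanishes for $|b|>1$. Integration by parts gives

$$|\partial_u^jq(u,b)|\le C_j\|h\|_\infty(1+|u|)^{-4}.\tag{A.9}$$

Substituting $\lambda=-tb$ and applying Fourier inversion yields, for all real $x$ and $y$,

$$\int q(y-xb,b)\,db=-\tilde h(x)\psi'(y).\tag{A.10}$$

Evaluating (A.10) and its $x$-derivative at $x=0$ gives $\int q(u,b)\,db=0$ and $\int bq(u,b)\,db=\psi(u)$.

*Step 2: the populations.* Let $f_0$ be the standard Cauchy density. Let $\zeta$ be smooth and compactly supported in $(0,1)^d$, with $\int\zeta^2=1$; omit this factor if $d=0$. Put $A=aW^{-s}$, where $a>0$ is a small constant.

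Take linear curves, with $z$ uniform on $[0,1]^d$. For signs $\theta_{jl}=\pm1$, give $(U,\beta)$ the conditional density

$$\frac{f_0(u)}2+A\sum_{j,l}\theta_{jl}\,q(Tu-j,b)\,\zeta(Wz-l)\tag{A.11}$$

on $\mathbb R\times[-1,1]$. The sum runs over integers $|j|\le T/2$ and $l\in\{0,\dots,W-1\}^d$.

We have $\sum_j(1+|Tu-j|)^{-4}\le Cf_0(u)$. By (A.8) and (A.9), the perturbation in (A.11) is at most $f_0/4$ in modulus for small $a$. So (A.11) is a density, and its $u$-marginal is $f_0$. Conditions (C1) and (C2) hold. The target is

$$\tau_\theta(u,z)=\frac A{f_0(u)}\sum_{j,l}\theta_{jl}\,\psi(Tu-j)\,\zeta(Wz-l).$$

Its Hölder norm on $[-2,2]\times[0,1]^d$ is at most $CAW^s=Ca$, so (C3) holds. If $\|h\|_\infty\le\Lambda$, then (A.9) also gives (C4), with $\rho_z$ uniform on $[-1,1]$, once $B$ exceeds the Hölder norm of $f_0$ by one.

*Step 3: information.* By (A.10), the conditional density of $y$ given $(x,z)$ is

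$$\frac12\int_{-1}^1f_0(y-xb)\,db-A\tilde h(Tx)\sum_{j,l}\theta_{jl}\,\psi'(Ty-j)\,\zeta(Wz-l).$$

It is at least $cf_0(y)$, and $|\tilde h|\le C|h|$ on $\mathbb R$. Bound the Kullback–Leibler divergence for one patient by the $\chi^2$ divergence. For two sign vectors differing in one entry, the divergence between the laws of the whole sample is then at most

$$\frac{CnA^2}{TW^d}\int h(Tx)^2\,\xi(dx)\le Ca^2\Lambda\le1 .$$

*Step 4: separation.* For $T\ge T_*$, orthonormality and rapid decay give

$$\int_{-1}^1\Big\{\sum_jc_j\psi(Tu-j)\Big\}^2du\ge\frac1{2T}\sum_jc_j^2 .$$

Hence $\int_Q(\tau_\theta-\tau_{\theta'})^2$ is at least $A^2/(TW^d)$ times the Hamming distance between $\theta$ and $\theta'$. There are at least $TW^d/2$ signs. Assouad's lemma (Tsybakov (2009), Theorem 2.12) says that, when neighboring divergences are at most one, the worst-case expected Hamming error is at least a fixed fraction of the number of signs. It follows that $R_n(\xi)\ge cA^2$. ∎

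We next use Turán's inequality in the form of Nazarov (1993). There is an absolute constant $C_T\ge1$ such that, for every sum $p$ of at most $N$ exponentials $c_je^{i\omega_j\lambda}$ with real $\omega_j$ and all intervals $E\subset I$,

$$\sup_I|p|\le(C_T|I|/|E|)^{N-1}\sup_E|p|.$$

LEMMA 4. *For any real $t_1,\dots,t_m$ and $0<\eta\le1$, there is an admissible $h$ with $\max_j|h(t_j)|\le\eta$ and $\|h\|_\infty\le(C_T/\eta)^{2m+1}$.*

PROOF. For real $c_0$ and $c=(c_1,\dots,c_m)$, put $p(\lambda)=c_0\lambda+\sum_{j=1}^mc_j\sin(t_j\lambda)$. Replacing $\lambda$ by $\sin(\epsilon\lambda)/\epsilon$ in the first term gives a sum of at most $2m+2$ exponentials. Apply Turán's inequality with $E=[-1,1]$ and $I=[-1/\eta,1/\eta]$, and let $\epsilon\to0$. Since $|p(1/\eta)|\ge|c_0|/\eta-\|c\|_1$, we obtain

$$|c_0|\le\eta\|c\|_1+(C_T/\eta)^{2m+1}\max_{[-1,1]}|p|.$$

So $(p,c)\mapsto c_0$ is a linear functional on a subspace of $C[-1,1]\times\mathbb R^m$, dominated by the norm on the right. By the Hahn–Banach and Riesz theorems,

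$$c_0=\int p\,d\sigma+\sum_{j=1}^mc_j\eta_j$$

for a signed measure $\sigma$ on $[-1,1]$ with $\|\sigma\|\le(C_T/\eta)^{2m+1}$ and numbers $|\eta_j|\le\eta$. Thus $\int\lambda\,d\sigma=1$ and $\int\sin(t_j\lambda)\,d\sigma=-\eta_j$. Take $h(x)=\int\sin(x\lambda)\,\sigma(d\lambda)$. ∎

We now apply Lemma 3. Except in the proof of Theorem 3, we take $T=W$.

*Theorem 1.* Let the doses be $x_1,\dots,x_m$, and put

$$W=\big\lceil T_*+n^{1/\{2s+d+1+2s/(2m+1)\}}\big\rceil,\qquad \eta=C_TW^{-s/(2m+1)}.$$

If $\eta\le1$, take $h$ from Lemma 4 with $t_j=Wx_j$. Otherwise take $h=\sin$. In both cases $\|h\|_\infty\le W^s$ and $|h(Wx_j)|\le\eta$. So (A.8) holds with $\Lambda=C_T^2$, which does not depend on $m$. This proves the lower bound. That bound is at least $cn^{-\gamma+c/m}$, which gives the condition on $m_n$.

For the ideal study, use (A.11) with $h=\sin$ and $W\asymp n^{1/(2s+d+1)}$. By (A.9), neighboring laws of $n$ fully observed triples $(U,\beta,z)$ have divergence at most $CnA^2/W^{d+1}\le Ca^2$. Step 4 gives the lower bound $cn^{-\gamma}$.

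*Theorem 2(a).* Take $W=\lceil T_*+(n/\log^2n)^{1/(2s+d+1)}\rceil$, $L=1+s\log W$ and

$$h(x)=\frac{1-\cos\sqrt{x^2+2Lx}}{L}.$$

This function is admissible, and $\|h\|_\infty\le1+\cosh L\le2eW^s$. For $x\ge0$ we have $|h(x)|\le2/L\le C/\log n$. So (A.8) holds for every design on $[0,1]$. Reflection handles $[-1,0]$.

The remaining arguments use the admissible function $h_0(x)=2(1-\cos x)/x$, which satisfies $|h_0(x)|\le\min\{|x|,4/|x|\}$.

*Theorem 2(b).* Put $n'=n/\log n$. For large $n$, at least $c\log n$ powers of two lie between $(n')^{1/(2s_2+d+1)}$ and $(n')^{1/(2s_1+d+1)}$. Since $\sum_jh_0(2^jx)^2\le C$ for all $x$, one such power $W$ satisfies $n\int h_0(Wx)^2d\xi\le Cn'$. Define $s\in[s_1,s_2]$ by $W^{2s+d+1}=n'$. Then (A.8) holds.

*Theorem 2(c).* For a bounded density, $\int h_0(Wx)^2d\xi\le C/W$. Take $W\asymp n^{1/(2s+d+2)}$. For a fixed finite set of doses $x_j$, take $W=\lceil T_*\rceil$ and

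$$h(x)=x\phi(x)\prod_{x_j\ne0}\Big(1-\frac x{Wx_j}\Big).$$

This admissible function vanishes at every $Wx_j$. So (A.8) holds for all $n$, with $\Lambda$ depending only on the doses.

*Theorem 3.* Take $W=\lceil T_*^2+n^{1/(2s+d+1+8^{-m}/4)}\rceil$. For the $m+1$ values $v=8^{-i}(\log W)/2$, $i=0,\dots,m$, the intervals

$$\big(e^{v/4}/W,\;e^{7v/4}/W\big)$$

are disjoint. One of them contains the modulus of no dose. For that $v$, put $T=We^{-v}\ge\sqrt W$.

Every dose $x$ then has $T|x|\le e^{-3v/4}$ or $T|x|\ge e^{3v/4}$. Hence

$$n\int h_0(Tx)^2d\xi\le16ne^{-3v/2}=16n\frac TWe^{-v/2}\le16nTW^{-1-8^{-m}/4}\le16TW^{2s+d}.$$

The last assertion of Lemma 3 gives $R_n(\xi)\ge cW^{-2s}\ge cn^{-\gamma+c8^{-m}}$. ∎

**A.4. Proof of Theorem 4.** The variation bound gives $\|\bar g-g\|_1\le Cn/T_0\le C/n$. By (A.2) and (C2),

$$|\mathbb ES_g-\mathbb E\{\beta g(U,z)\}|\le C/n .$$

By (A.7), $|S_g|\le C\log n$. Hoeffding's inequality and a union bound give the second assertion with probability at least $1-\delta/2$.

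It also follows that $\mathbb E\ell_g=\|g-\tau\|_P^2-\|\tau\|_P^2+O(1/n)$. Let $g^\circ$ minimize $\|g-\tau\|_P$ over $\mathcal G$. The lower density bound in (C2) and (A.7) give

$$|\ell_g-\ell_{g^\circ}|\le C\log n,\qquad \mathbb E(\ell_g-\ell_{g^\circ})^2\le C\log^2n\,\|g-g^\circ\|_P^2 .$$

Apply Bernstein's inequality and a union bound. With probability at least $1-\delta/2$, the sample mean of $\ell_g-\ell_{g^\circ}$ is within $C(\epsilon\|g-g^\circ\|_P+\epsilon^2)$ of its expectation for every $g\in\mathcal G$. On that event,

$$\|\tilde g-\tau\|_P^2\le\|g^\circ-\tau\|_P^2+C\epsilon\big(\|\tilde g-\tau\|_P+\|g^\circ-\tau\|_P\big)+C\epsilon^2 .$$

Young's inequality gives the first assertion. ∎

**A.5. Proof of Corollary 1.** For $k=1,\dots,2K-1$, the moment $\tau_k=\sum_j\pi_j\mu_j^k$ has bounded Hölder norm of order $s$. Take the tailored ladder of order $k$ with $v=1$ and $M=(n/e)^{1/(2s+d+1)}$, and let $\xi$ be the average of these $2K-1$ designs. It has $O(\log n)$ arms. Using this $\xi$ in the pseudo-outcomes leaves (A.2) unchanged and multiplies the bounds in (A.1) by at most $2K-1$. By (A.6) and Lemma 2, each $\tau_k$ is estimated with pointwise mean squared error $O(n^{-\gamma})$.

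Consider the map from the ordered values and positive probabilities $(\mu,\pi)$ to the first $2K-1$ moments. It is injective, because a nonzero signed measure on at most $2K$ points cannot annihilate all polynomials of degree less than $2K$. Its differential is injective by Hermite interpolation. It therefore has a Lipschitz inverse on the image of the compact set defined by $|\mu_j|\le B$, $\pi_j\ge1/B$ and $\mu_{j+1}-\mu_j\ge1/B$.

At each point of $Q$, choose the element of this set whose moments are closest to the estimated moments. Its error is at most a constant times the error in the moments. Integrating over $Q$ completes the proof. ∎
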